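# The Price of Concurrency in PAC RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner acting in $K$ copies of an unknown Markov decision process must commit to $K$ actions before it sees the outcome of any of them. We ask how many extra mistakes this costs. For discounted MDPs with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, earlier bounds charge $\tilde O(KSAH^2/\epsilon)$ for concurrency. We give an algorithm with total sample complexity $\tilde O(SAH^3/\epsilon^2+KSH)$ for every $K$ and every $\epsilon\le1$. Apart from logarithms, the cost of concurrency therefore depends on neither the number of actions nor the accuracy. We also prove that both terms are necessary, up to logarithms, when $S\ge H$. In that regime the best speedup from sharing experience is of order $\min\{K,AH^2/\epsilon^2\}$.

---

A service that learns from its users rarely meets them one at a time. Thousands of sessions may be open together, and each needs a decision now. Pooling their experience should make learning faster. However, a bad decision can be repeated in every session before the first result comes back, so beyond some number of sessions the benefit must stop growing. This paper locates that point.

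Guo and Brunskill (2015) gave the first formal treatment of this problem. They ran the MBIE algorithm on pooled data from $K$ copies of one MDP and bounded the total number of steps that are not $\epsilon$-optimal by $\tilde O(S^2AH^6/\epsilon^3+KSAH^2/\epsilon)$. Pazis and Parr (2016) improved this and extended it to continuous states and delayed updates. In the same line, the bound of Raveh and Meir (2019), specialized to noiseless communication and worst-case variance, gives $\tilde O(SAH^4/\epsilon^2+KSAH^2/\epsilon)$. The term in $K$ is unchanged. It arises from allowing all $K$ agents to oversample each state–action pair.

For a single agent, Lattimore and Hutter (2012) proved a lower bound of $\Omega(SAH^3/\epsilon^2)$ and an upper bound with an extra factor $S$. Zhang, Zhou and Ji (2021), who evaluate the current stationary policy, matched the lower bound for $\epsilon$ inverse-polynomially small in $S$, $A$ and $H$. They obtained $\tilde O(SAH^{5.5}/\epsilon^2)$ in general.

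Concurrency has also been studied in episodic problems. Concurrent Q-learning has an overhead proportional to $KSA$ (Bai et al. 2019; Zhang, Zhou, and Ji 2020). Work on batches and delays shows that deliberately spreading exploration can reduce such overheads (Zhang et al. 2022; Lancewicki, Rosenberg, and Mansour 2022; Barnea, Levy, and Mansour 2026). These results rely on resets, which our setting does not have.

We present an algorithm for the setting of Guo and Brunskill with sample complexity $\tilde O(SAH^3/\epsilon^2+KSH)$. This reduces the cost of concurrency by a factor $AH/\epsilon$, while the other term has the optimal single-agent order. We then prove a lower bound that matches both terms up to logarithms when $S\ge H$.

## Background

An MDP has $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$. We set $H=1/(1-\gamma)$. Action $a$ in state $s$ produces a reward in $[0,1]$ with mean $R(s,a)$ and a next state with law $P(\cdot|s,a)$. Both are unknown. For a function $f$ on states, write
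$$Pf(s,a)=\sum_{s'}P(s'|s,a)f(s'),\qquad Bf=R+\gamma Pf.$$
We omit the pair $(s,a)$ when it is clear. The optimal value function is $V^*$, and the gap of an action is $\Delta(s,a)=V^*(s)-BV^*(s,a)$.

There are $K$ agents in independent copies of the MDP, with arbitrary start states. In round $t=0,1,\dots$ the algorithm sees the states $s_{t,k}$, chooses all $K$ actions $a_{t,k}$, and then sees the rewards $r_{t,k}$ and next states. It may randomize. Let $\mathcal F_t$ be the history, including past coin flips, just before the actions of round $t$ are chosen. We write $E_t$ and $\Pr_t$ for conditioning on it.

The value of the algorithm for agent $k$ is $V^{\mathcal A}_{t,k}=E_t\sum_{j\ge0}\gamma^jr_{t+j,k}$. A *mistake* is a pair $(t,k)$ with $V^{\mathcal A}_{t,k}<V^*(s_{t,k})-\epsilon$, and the *sample complexity* is the total number of mistakes. This is the criterion of Kakade (2003), and it is the quantity bounded in Guo and Brunskill's proof. With $\Delta_{t,k}=\Delta(s_{t,k},a_{t,k})$, telescoping gives
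$$V^*(s_{t,k})-V^{\mathcal A}_{t,k}=E_t\sum_{j\ge0}\gamma^j\Delta_{t+j,k}.\tag{1}$$

Our algorithm uses several existing ideas:

- Counting samples whose outcomes are still pending comes from batch bandits (Desautels, Krause, and Burdick 2014).
- A bonus proportional to $1/n$, which gives only approximate optimism, is used by Lee and Oh (2025).
- Efroni et al. (2019) charge errors to the total decrease of a monotone value function. Dann et al. (2019) use upper and lower values as a certificate.
- Estimating increments of a monotone lower value comes from variance-reduced value iteration (Sidford et al. 2018; Jin et al. 2024). Limiting the samples used between value changes comes from Delayed Q-learning (Strehl et al. 2006).
- Our logarithmic mean estimate is of the type studied by Catoni (2012) and Waudby-Smith and Ramdas (2024).

## Concurrent RL in Identical Environments

There are two obstacles to an overhead of $KSH$. The first is redundant exploration. We assign actions to the agents one after another, and lower an action's bonus as soon as it is assigned. Many agents can then crowd onto an uncertain action only if the optimistic value of the whole state falls. This charges the waste to states instead of state–action pairs.

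The second obstacle is that mistakes depend on the expected future. Even a small chance that a policy change will send everyone into unknown territory can make all $K$ agents mistaken at once. We therefore keep a pessimistic fallback policy $\pi$, and a *width* $W$ that measures the distance between the upper and lower values. Agents start exploring at a low rate. An explorer whose next action would multiply its width by some factor continues with probability equal to the inverse of that factor. The expected width carried by explorers is then preserved, which keeps learning efficient, while the expected loss grows only logarithmically.

We now give the details. For a small absolute constant $c_0$ and a large absolute constant $C_0$, set
$$\alpha=\frac{c_0\,\epsilon}{\ln(eH/\epsilon)},\qquad \eta=\frac\alpha H,\qquad \theta=\frac{\alpha}{3H^2},$$
$$\iota=C_0\ln\frac{2SAH}{\alpha\delta},\qquad \lambda=\frac{100\,\iota H^2}{\alpha},\qquad \bar n=\lceil S\lambda^2\rceil.$$
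The bonus $b(n)$ is $\lambda/n$ clipped to $[\eta,H]$, with $b(0)=H$. Let $n_t(s,a)$ count the visits before round $t$. Let $\hat P_t$ and $\hat B_t$ be the empirical versions of $P$ and $B$, built from the first $\min\{n_t,\bar n\}$ samples of each pair. An unvisited pair is treated as a self-loop with reward zero.

**Algorithm 1: GUARDED-EXPLORE**

Start with $U_{-1}\equiv H$, $\overline V_0\equiv2H$, $\underline V_0\equiv0$, any policy $\pi_0$, counters $N\equiv0$, and flags $\chi_{0,k}=0$. In each round $t$:

1. Set $W_t=\max\{\alpha,\ \overline V_t-\underline V_t+2\alpha\}$ and $U_t=\min\{U_{t-1},\ \hat B_t\overline V_t+b(n_t)\}$.
2. For $k=1,\dots,K$ in turn, with $s=s_{t,k}$:
   - Propose an action $a$ that maximizes $U_t(s,a)+b(N(s,a))$.
   - Set $G=\max\{W_t(s),\ (1+4\eta)\gamma\hat P_tW_t(s,a)+16(\overline V_t(s)-U_t(s,a))\}$.
   - Set $p=W_t(s)/G$ if $\chi_{t,k}=1$, and $p=\eta/G$ otherwise.
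   - With probability $p$, *explore*: set $a_{t,k}=a$ and $\chi_{t+1,k}=1$. Otherwise set $a_{t,k}=\pi_t(s)$ and $\chi_{t+1,k}=0$.
   - Increase $N(s,a_{t,k})$ by one.
3. Execute the actions. Set $\overline V_{t+1}(s)=\max_a[U_t(s,a)+b(N(s,a))]$ for all $s$.
4. Obtain $\underline V_{t+1}$ and $\pi_{t+1}$ by the lower update described next.

**The lower update.** A lower value is never retracted, so we evaluate each function only on samples drawn after that function was fixed. Each pair keeps a list of entries $(r_i,s'_i,f_i)$. The outcomes of round $t$ are appended in agent order, with $f_i=\gamma\underline V_t$. An outcome is skipped if its list already has $\bar n$ entries carrying that same function. Define
$$\Lambda_\xi\big((z_m)_m\big)=\frac1\xi\Big(\sum_m\ln(1+\xi z_m)-\iota\Big),\qquad h^{j,i}_m=\sum_{l=j+1}^m\frac{f_l-f_{l-1}}{i-l+1},\qquad \xi_q=\frac{\iota}{\eta2^q}.$$
For every new entry $i$, compute
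$$L_i=\max_{j,c,q}\left\{c+\frac{\Lambda_{\theta/8}\big((r_m+f_j(s'_m)-c)_{m=j}^i\big)}{i-j+1}+\Lambda_{\xi_q}\big((h^{j,i}_m(s'_m))_{m=j+1}^i\big)\right\}.\tag{2}$$
The maximum is over integers $1\le j\le i$, $0\le c\le H$ and $0\le q\le\log_2(2H)$. The first two terms estimate $R+Pf_j$. The last estimates each later increment from the samples that follow it.

Round $\min\{L_i,H\}$ down to a multiple of $\eta$. If the result, for a list $(s,a)$, exceeds the current lower value at $s$, it becomes the new lower value and $a$ becomes the fallback action at $s$.

By construction, $\overline V_t\in[0,2H]$ and $W_t\in[\alpha,4H]$ are nonincreasing in $t$, and $\underline V_t\in[0,H]$ is nondecreasing. The function $\underline V_t$ changes at most $SH/\eta$ times, so each list has at most $\bar m=\bar n(1+\lceil SH/\eta\rceil)$ entries. In particular, each round takes polynomial time.

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $K\ge1$. In any MDP, with probability at least $1-\delta$, GUARDED-EXPLORE makes at most*
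$$\tilde O\left(\frac{SA}{\epsilon^2(1-\gamma)^3}+\frac{KS}{1-\gamma}\right)$$
*mistakes in total. Here $\tilde O$ hides only powers of $\ln(2SAH/(\epsilon\delta))$, and nothing that depends on $K$.*

Running an optimal single-agent algorithm separately in each copy gives a guarantee of order $KSAH^3/\epsilon^2$. Theorem 1 improves on this by a factor $\min\{K,AH^2/\epsilon^2\}$, up to logarithms. As many as $AH^2/\epsilon^2$ agents can therefore learn with the mistake budget of one. In larger groups the average agent makes $\tilde O(SH)$ mistakes.

The proof rests on four lemmas, which are proved in the appendix. Throughout, $C$ denotes absolute constants that do not depend on $c_0$ or $C_0$. Let $\ell=\ln(40eH/\alpha)$. Taking $c_0$ small makes $\ell\alpha/\epsilon$ smaller than any prescribed constant. Taking $C_0$ large ensures $\iota\ge\max\{\ell,\,1+\log_2(2\bar m)\}$ and covers the union bounds below. Define
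$$v(s,a)=1+\mathrm{Var}_{s'\sim P(\cdot|s,a)}(\gamma V^*(s')),\qquad J=\alpha-\theta(V^*)^2\in[0,\alpha],$$
$$V^-=V^*-J,\qquad \overline D_t=\overline V_t-V^-,\qquad \underline D_t=V^*-\underline V_t.$$

**Lemma 1 (Pessimistic Values).** *With probability at least $1-\delta\eta/4$, the following hold. For all $t$ and $s$, $\underline V_t(s)\le B\underline V_t(s,\pi_t(s))$ and $\underline D_t(s)\ge0$. The lags*
$$u_{t,k}=\big(B\underline V_t-\underline V_{t+1}(s_{t,k})-\theta v-5\eta(1+\gamma P\underline D_t)\big)_+,$$
*evaluated at $(s_{t,k},a_{t,k})$, satisfy $\sum_{t,k}u_{t,k}\le C\iota^2SA\lambda$.*

**Lemma 2 (Optimistic Values).** *With probability at least $1-\delta\eta/4$, the following hold. For all $t$, $\overline D_t\ge0$ and $|\hat B_tV^--BV^-|\le\theta v+2b(n_t)$. The excess errors*
$$e_t=\max_{D\in\{\overline D_t,W_t\}}\big(|\hat P_tD-PD|-\eta PD-4b(n_t)\big)_+,\qquad e_{t,k}=e_t(s_{t,k},a_{t,k}),$$
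*satisfy $\sum_{t,k}e_{t,k}\le C\iota^2S(\lambda+K\alpha)$.*

Let $\mathcal E$ be the event on which both lemmas hold, and let $\tau$ be the first $t$ with $\Pr_t(\mathcal E)=0$. Almost surely, $\tau<\infty$ implies that $\mathcal E$ fails, and every $\mathcal F_t$-measurable consequence of $\mathcal E$ holds on $\{t<\tau\}$. In particular, the two sums above obey their bounds almost surely when restricted to rounds with $t+1<\tau$. Put
$$\Theta_{t,k}=E_t\sum_{j\ge0}\gamma^je_{t+j,k}\,\mathbf 1\{t+j+1<\tau\}.$$

**Lemma 3 (Narrow States Are Safe).** *If $t<\tau$ and $\Pr_t(\mathcal E^c)\le\eta$, then*
$$V^*(s_{t,k})-V^{\mathcal A}_{t,k}\le C\ell\,\big(W_t(s_{t,k})+\Theta_{t,k}\big).$$

**Lemma 4 (Wide States Are Rare).** *Let $\omega_t$ be the number of agents with $W_t(s_{t,k})\ge74\alpha$. For every $t_0$, almost surely,*
$$E_{t_0}\sum_{t_0\le t<\tau}\omega_t\le C\iota^3(SA\lambda+KS\alpha)/\eta.$$

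*Proof of Theorem 1.* By Doob's maximal inequality, with probability at least $1-\delta/2$ we have $\Pr_t(\mathcal E^c)\le\eta$ for all $t$, and hence $\tau=\infty$. On this event, Lemma 3 and the choice of $c_0$ show that a mistake requires $W_t(s_{t,k})\ge74\alpha$ or $\Theta_{t,k}>\alpha$. The number of mistakes is then at most $\sum_tI_t$, where
$$I_t=\mathbf 1\{t<\tau\}\Big(\omega_t+\sum_k\Theta_{t,k}/\alpha\Big)$$
is $\mathcal F_t$-measurable. Lemmas 2 and 4, together with $\sum_j\gamma^j/\alpha=1/\eta$, give for every $t_0$
$$E_{t_0}\sum_{t\ge t_0}I_t\le I_*:=C\iota^3(SA\lambda+KS\alpha)/\eta.$$

We finish with Khasminskii's moment argument. Since $(\sum_tI_t)^n\le n!\sum_{t_1\le\dots\le t_n}I_{t_1}\cdots I_{t_n}$, successive conditioning gives $E(\sum_tI_t)^n\le n!\,I_*^n$. Thus $E\exp(\sum_tI_t/(2I_*))\le2$. With probability at least $1-\delta/2$,
$$\sum_tI_t\le2I_*\ln(4/\delta)\le C\iota^5SAH^3/\alpha^2+C\iota^4KSH.\qquad\square$$

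## Concurrent RL in Hard Environments

We now show that neither term of Theorem 1 can be reduced by more than logarithmic factors when $S\ge H$. Single-agent lower bounds do not transfer automatically, because without resets one agent cannot simulate $K$ agents. We therefore prove both terms directly. The instance for the first term adapts those of Jaksch, Ortner and Auer (2010) and Lattimore and Hutter (2012). The instance for the second term is a sequence of combination locks that keeps the agents synchronized.

**Theorem 2.** *There are absolute constants $c,H_0>0$ such that the following holds. Let $S\ge H\ge H_0$, $A\ge2$, $K\ge1$ and $0<\epsilon\le cH$. For every concurrent algorithm, randomized or not, there is an MDP in which, with probability at least $1/128$, it makes at least*
$$c\left(\frac{SAH^3}{\epsilon^2}+KS+\frac{KSH}{1+\log_AK}\right)$$
*mistakes.*

*Proof.* It suffices to force each term separately. We use the following counting argument three times.

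Draw an MDP at random from a finite family, and let $h\le H/2$ and $T$ be positive integers. Suppose that any $h$ consecutive gaps of one agent sum to at most $\Gamma$, that $\epsilon\le\Gamma/128$, and that
$$E\sum_{t=h}^{T-1}\sum_k\Delta_{t,k}\ge\frac{KT\,\Gamma}{32h}.\tag{3}$$
Let $z_{t,k}=E_t\sum_{j<h}\Delta_{t+j,k}/\Gamma\in[0,1]$, computed in the drawn MDP. By (3), its expected average over $t<T$ and $k$ is at least $1/32$. So the expected fraction of these pairs with $z_{t,k}>1/64$ is at least $1/64$. Each such pair is a mistake by (1), since $\gamma^h\ge1/2$. Hence some MDP in the family produces at least $KT/128$ mistakes with probability at least $1/128$.

*The term $KS$.* The agents start at one end of a path of $S$ states. Every action moves one step forward, and the last state is absorbing. At each state one uniformly random action pays 1 and the others pay 0. In each of the first $S$ rounds all agents face a new state, so each incurs gap 1 with probability at least $1/2$. Then (3) holds with $T=S$ and $\Gamma=h=\lfloor H/2\rfloor$.

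*The term $KSH/(1+\log_AK)$.* Let $w=\lfloor H/8\rfloor$, $h=2w$, $m=\lfloor(S-1)/(2h)\rfloor$ and $L=3+\log_AK$. We may assume $w\ge16L$, since otherwise this term is $O(KS)$.

There are $m$ blocks in sequence, followed by an absorbing state that pays 1. Any spare states are unreachable. Each block has a path of $h$ good states leading to the entrance of the next block, and every step along this path pays 1. The first $w$ states of the path are *locks*, at which only one uniformly random action moves forward. Any other action pays 0 and moves to a parallel track of $h-1$ states. This track pays 0 and returns the agent to the entrance of the same block exactly $h$ steps after it was last there.

All agents start at the first entrance. Time therefore splits into periods of $h$ rounds, and in each period an agent either clears a block or errs once. Since $V^*=H$ on good states, the gap of an error lies in $[w/2,h]$. All other gaps are zero, so we can take $\Gamma=2h$.

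Condition on the history at the start of a period. For more than $j$ previously unvisited locks to be visited in this period, some agent must pass the first $j$ of them. All agents that reach a given new lock in this period do so in the same round, and its correct action is still uniform at that time. The event thus has probability at most $KA^{-j}$. The expected number of new locks per period is at most $\sum_{j\ge0}\min\{1,KA^{-j}\}\le L$.

Take $n=\lfloor mw/(2L)\rfloor\ge8m$ periods, so that $T=nh$. With probability at least $1/2$, some lock is still unvisited at time $T$. In that case every agent has erred in at least $n-m\ge n/2$ of the periods after the first. The left side of (3) is therefore at least $Knw/8=KT/16$, as required. Finally, $KT=\Omega(KSH/L)$.

*The term $SAH^3/\epsilon^2$.* Let $\kappa=2304\epsilon/H^2\le1/(2H)$ and $h=\lfloor H/2\rfloor$. States $x_1,\dots,x_{S-1}$ pay 1, and one further state $x_0$ pays 0. The agents start at $x_1$. Each paying state $x_i$ has a uniformly random special action $a_i$.

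From $x_i$, action $a$ leads to $x_0$ with probability $1/H-\kappa\mathbf 1\{a=a_i\}$, and otherwise to a uniform paying state. From $x_0$, every action leads to a uniform paying state with probability $1/H$, and otherwise stays. The Bellman equations give
$$V^*(x_i)-V^*(x_0)=\frac1{1-\gamma(1-2/H+\kappa)}\ge\frac H3.$$
All non-special actions at paying states thus have a common gap $g\ge\kappa H/6$, and $\Gamma=hg\ge128\epsilon$.

Let $T=\lfloor(S-1)A/(2^{13}\kappa^2HK)\rfloor$. If $T<2h$, then $SAH^3/\epsilon^2=O(KH)=O(KS)$ and we are done. Otherwise put $n=KT/(S-1)$, which is at least 1 when $c$ is small.

Fix $i\ge2$ and the special actions of the other states. Let $\mathbb P_a$ be the law of the first $T$ rounds when $a_i=a$. Let $\mathbb P_0$ be the law when $x_i$ has no special action. Let $F_a$ count the plays of actions other than $a$ at $x_i$ in rounds $h,\dots,T-1$.

Under each of these laws, an agent is in a paying state with probability at least $1/2$ at every time. So the average of $\mathbb E_0F_a$ over $a$ is at least $n/8$. The number of visits to $x_i$ is stochastically dominated by a binomial variable of mean $n$, so $F_a$ has second moment at most $2n^2$ under each law.

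Each play of $a$ at $x_i$ contributes at most $4\kappa^2H$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. The average of this divergence over $a$ is therefore at most $4\kappa^2Hn/A\le2^{-11}$. Cauchy–Schwarz and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_a})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ give
$$|\mathbb E_aF_a-\mathbb E_0F_a|\le\sqrt{8n^2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}.$$
Hence the average of $\mathbb E_aF_a$ is at least $n/16$. Summing over $i\ge2$ proves (3), and $KT=\Omega(SAH^3/\epsilon^2)$. $\square$

For $S\ge H\ge H_0$, $\epsilon\le1$ and $\delta<1/128$, the two theorems identify the minimax sample complexity as $SAH^3/\epsilon^2+KSH$. This holds up to logarithmic factors, one of which is $\log K$. Linear speedup is thus possible up to about $AH^2/\epsilon^2$ agents, and in the worst case no further.

## Conclusion and Future Work

We have shown that concurrency costs $\tilde O(SH)$ mistakes per agent on top of the cost of learning the MDP once, and that this is nearly tight when $S\ge H$.

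Several questions remain. Our lock construction needs order $H$ states to keep the agents synchronized, and we do not know the right overhead when $S$ is much smaller than $H$. We have not optimized the logarithms or proved the upper bound for $\epsilon>1$. The analysis also uses the fact that all agents move in every round, so asynchronous agents would need a different argument.

## Appendix

We may assume that each pair has its own independent sequence of i.i.d. outcomes, which visits consume in order.

### Pessimistic Values

*Proof of Lemma 1.* Let $z_1,\dots,z_n$ be adapted and bounded, with $\xi z_m\ge-1/2$. Let $\mu_m$ and $\sigma_m^2$ be their conditional first and second moments. We have $1+y\le e^y$, and $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$. So the products
$$\prod_m(1+\xi z_m)e^{-\xi\mu_m}\qquad\text{and}\qquad\prod_m(1+\xi z_m)^{-1}e^{\xi\mu_m-2\xi^2\sigma_m^2}$$
are nonnegative supermartingales. By Markov's inequality, with probability at least $1-2e^{-\iota}$,
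$$0\le\sum_m\mu_m-\Lambda_\xi\big((z_m)_m\big)\le2\xi\sum_m\sigma_m^2+\frac{2\iota}\xi.\tag{4}$$

In each list, $f_m$ and the decision to record entry $m$ are fixed before its outcome is drawn. Pad any list shorter than $\bar m$ with fictitious samples. Then (4) applies to both estimates in (2) for fixed $j,i,c,q$. A union bound makes it hold for all pairs and all these indices with probability at least $1-\delta\eta/4$. We work on this event.

*Validity.* Since $\sum_{m=j+1}^ih^{j,i}_m=f_i-f_j$, the left inequality of (4) gives $L_i\le R+Pf_i$. As $\underline V_t$ only increases, it follows that $\underline V_t(s)\le B\underline V_t(s,\pi_t(s))$ for all $t$ and $s$. Iterating gives $\underline V_t\le V^{\pi_t}\le V^*$.

*Lag.* Fix a pair, and let $y_i=1+P(\gamma V^*-f_i)\in[1,2H]$. This sequence is nonincreasing. Split the list into at most $\iota$ phases, where phase $q$ consists of the entries with $y_i\in[2^q,2^{q+1})$.

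Let $j\le i$ both lie in phase $q$, and take $c=\lfloor R+Pf_j\rfloor$. Write
$$r+f_j(s')=r+\gamma V^*(s')-(\gamma V^*-f_j)(s').$$
The variance of this sum is at most $3(v+Hy_j)$, so its second moment about $c$ is at most $4v+3Hy_j$. Now use the right inequality of (4), with $y_j\le2y_i$ and $2\iota/\xi_q\le2\eta y_i$:
$$R+Pf_i-L_i\le\theta v+3\eta y_i+\frac\lambda{i-j+1}+2\xi_q\sum_{m=j+1}^iP\big[(h_m^{j,i})^2\big].\tag{5}$$

The increments $d_l=f_l-f_{l-1}$ are nonnegative and sum to at most $H$. So, pointwise,
$$\sum_{m=j+1}^i(h_m^{j,i})^2=\sum_{l,l'=j+1}^i\frac{d_ld_{l'}}{i-\min(l,l')+1}\le2H\sum_{l=j+1}^i\frac{d_l}{i-l+1}.$$
Let $j$ be the first entry of the phase, and sum over all $i$ in the phase. The increments after $j$ within the phase satisfy $\sum_lPd_l\le2^q$. The last two terms of (5) therefore total at most $\iota\lambda+4\iota^2H/\eta\le2\iota\lambda$.

Rounding loses at most $\eta$, so the lag of a recorded visit is at most these last two terms. For a skipped visit, the last $\bar n$ entries all carry the current function. Applying (5) to those entries gives $h^{j,i}_m=0$ and $\lambda/\bar n\le\eta$, so the lag is zero. Summing over phases and pairs completes the proof. $\square$

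### Optimistic Values

We first record a one-step form of the law of total variance. We have
$$(\gamma PV^*)^2=(BV^*-R)^2\ge(BV^*)^2-2H\ge V^*(s)^2-2H\Delta-2H.$$
Hence $v\le\gamma P[(V^*)^2]-V^*(s)^2+2H\Delta+3H$. Since $3\theta H=(1-\gamma)\alpha$, this reads
$$\theta v(s,a)\le J(s)-\gamma PJ(s,a)+2\theta H\Delta(s,a).\tag{6}$$

*Proof of Lemma 2. Optimism.* The function $V^-$ is a 2-Lipschitz function of $V^*$. So $r+\gamma V^-(s')$ has variance at most $8v$ and range at most $2H$. By Bernstein's inequality, with probability at least $1-\delta\eta/8$, for every pair and every $n\le\bar n$ the mean of the first $n$ samples has error at most
$$\sqrt{16v\iota/n}+2H\iota/n\le\theta v+\lambda/n.$$
The error is also at most $2H$, even for $n=0$. This proves the stated bound on $|\hat B_tV^--BV^-|$.

Suppose that $\overline V_t\ge V^-$, and let $a$ be optimal at $s$. If $b(n_t)=H$, then $\hat B_t\overline V_t+b(n_t)\ge H\ge V^-(s)$. Otherwise, by (6),
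$$\hat B_t\overline V_t+b(n_t)\ge BV^--\theta v=V^*(s)-\gamma PJ-\theta v\ge V^-(s).$$
By induction, $U_t(s,a)\ge V^-(s)$ and $\overline D_t\ge0$ for all $t$.

*A union bound over orderings.* The functions $\overline D_t$ and $W_t$ depend on the samples, but they decrease in $t$. Their level sets are therefore nested, and a nested family is described by one ordering of the states.

Fix an ordering and a pair, and let $\hat P^{(n)}$ be the empirical law of the first $n$ next states. Let $Z$ be the maximum of
$$n\Big(\sqrt{P(O)}-\sqrt{\hat P^{(n)}(O)}\Big)^2$$
over $n\le\bar n$ and initial segments $O$ of the ordering. Chernoff's bound and $\mathrm{kl}(\hat p,p)\ge(\sqrt p-\sqrt{\hat p})^2$ give $\Pr(Z\ge y)\le2S\bar ne^{-y}$. Thus $z=Z\,\mathbf 1\{Z>\iota\}$ satisfies
$$Ee^{z/2}\le1+4S\bar ne^{-\iota/2}\le1+\frac1{SA}.$$
For a fixed ordering these variables are independent across pairs. So, except with probability $e\,S!\,e^{-S\iota/2}\le\delta\eta/8$,
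$$\sum_{s,a}z(s,a)\le S\iota\quad\text{for every ordering.}\tag{7}$$

Let $p$ and $\hat p$ be the true and empirical probabilities of an initial segment. Then
$$|p-\hat p|\le2\sqrt{\frac{pZ}n}+\frac Zn\le\eta p+\frac{2Z}{\eta n},\qquad |p-\hat p|\le2\sqrt{\frac Zn}\le\frac\lambda{Hn}+\eta Z.$$
Use the first bound when $Z\le\iota$, and both bounds otherwise. Since $2\iota/\eta\le\lambda/H$,
$$|p-\hat p|\le\eta p+\frac\lambda{Hn}+z\min\Big\{\frac2{\eta n},\,\eta\Big\}.\tag{8}$$

*Integration over levels.* Let $D_t$ be either $\overline D_t$ or $W_t$, and write $D_t=\int_0^{4H}\mathbf 1\{D_t>y\}\,dy$. For each $y$, order the states by decreasing time of exit from $\{D_t>y\}$, breaking ties by a fixed rule. All the sets $\{D_t>y\}$ are then initial segments.

Let $\bar z(s,a)$ be the integral over $y$ of the corresponding $z(s,a)$. By (7), $\sum_{s,a}\bar z(s,a)\le4HS\iota$. Integrate (8), and recall that the error is always at most $4H$. For $1\le n_t<\bar n$, the excess error of $D_t$ is then at most $\bar z\min\{2/(\eta n_t),\eta\}$. It is zero for $n_t=0$. It is also zero for $n_t\ge\bar n$, because then the whole error is at most $8H\sqrt{S\iota/\bar n}\le\eta$.

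*Summation.* Fix a pair. If its $j$-th visit falls in a round with $n_{t+1}\le2n_t$, then $1/n_t\le2/j$. Such rounds contribute at most $C\iota\bar z/\eta$ in total. There are at most $\iota$ other rounds with $1\le n_t<\bar n$, and each contributes at most $K\eta\bar z$. Summing over pairs and over the two choices of $D_t$ gives $C\iota^2S(H/\eta+K\alpha)$, as claimed. $\square$

### One-Step Inequalities

Let $t<\tau$. Then the maximum in the definition of $W_t$ is attained by its second argument, and
$$W_t=\overline D_t+\underline D_t+2\alpha-J\ge\overline D_t+\underline D_t+\alpha.$$
Consider a proposal $(s,a)$, and let $N$ be its counter at that moment. Write
$$w=W_t(s),\quad x=\gamma PW_t,\quad d=\overline V_t(s)-U_t(s,a),\quad g=\underline V_t(s)-B\underline V_t,\quad e_t=e_t(s,a).$$

We have $\overline V_t(s)\ge U_t(s,a)+b(n_t)$. The proposal has the largest index $U_t+b$ at $s$, and indices only fall during the round, so $\overline V_{t+1}(s)\le U_t(s,a)+b(N)$. Hence
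$$b(n_t)\le d\le b(N)+\overline V_t(s)-\overline V_{t+1}(s).\tag{9}$$
This inequality is what charges redundant exploration to states.

Next, $\overline V_t(s)\le\hat B_t\overline V_t+b(n_t)+d$. Split $\overline V_t=V^-+\overline D_t$ and apply Lemma 2 to obtain
$$\overline V_t(s)-B\overline V_t\le\theta v+\eta x+8d+e_t.$$
The identity $g+w=\overline V_t(s)-B\overline V_t+x+2\eta$ now gives
$$g+w\le(1+\eta)x+\theta v+8d+e_t+2\eta.\tag{10}$$

Finally, $|\gamma\hat P_tW_t-x|\le\eta x+4d+e_t$. Write $G=\max\{w,G_0\}$, where $G_0=(1+4\eta)\gamma\hat P_tW_t+16d$. For $\eta\le1/4$ we obtain $G\le40H$ and
$$(1+\eta)x+8d-2e_t\le G_0\le(1+6\eta)x+24d+2e_t.\tag{11}$$

### Narrow States Are Safe

*Proof of Lemma 3.* Let $\phi(y)=y\ln(40eH/y)$, with $\phi(0)=0$. This function is concave. On $[\alpha,40H]$ it satisfies $0\le\phi'\le\ell$ and $\phi(y)\le\ell y$.

Consider a proposal in a round $t<\tau$. By (10) and (11),
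$$x\le G+2e_t,\qquad g-\theta v\le G-w+3e_t+2\eta.$$
By concavity, $\gamma P[\phi(W_t)]\le\phi(x)\le\phi(G)+2\ell e_t$. Moreover,
$$\frac wG\big(G-w+\phi(G)\big)=\phi(w)+w\Big(1-\frac wG+\ln\frac wG\Big)\le\phi(w).$$
The exploration probability is $p=w/G$ when $\chi_{t,k}=1$, and is $\eta/w$ times this otherwise. Therefore
$$p\,\big(g-\theta v+\gamma P[\phi(W_t)]\big)\le\chi_{t,k}\phi(w)+3\ell\eta+5\ell\,p\,e_t.\tag{12}$$

For the fallback action, the corresponding value of $g$ is at most zero by Lemma 1. For every action, $\Delta=\underline D_t(s)-\gamma P\underline D_t+g$. Combining this with (6) and $2\theta H\le1/2$ gives
$$\tfrac12\Delta+\gamma P(\underline D_t+J)\le\underline D_t(s)+J(s)+g-\theta v.$$

Define $F_t=\big(\underline D_t+J+\chi_{t,k}\phi(W_t)\big)(s_{t,k})$. Since $\underline D_t$ and $W_t$ only decrease, the last display and (12) imply, for $t<\tau$,
$$E_t\big[\tfrac12\Delta_{t,k}+\gamma F_{t+1}\big]\le F_t+3\ell\eta+5\ell\,E_te_{t,k}.$$

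Iterate this until $\tau$, noting that $F_t$ is bounded. If $\tau<\infty$, then $F_\tau\ge-H$ and $e_{\tau-1,k}\le4H$. By (1), the expected discounted gaps from $\tau$ onward are at most $H$. So
$$V^*(s_{t,k})-V^{\mathcal A}_{t,k}\le2F_t+6\ell\alpha+10\ell\,\Theta_{t,k}+C\ell H\,{\Pr}_t(\tau<\infty).$$
It remains to use $F_t\le2\ell W_t(s_{t,k})$, $\alpha\le W_t$ and $\Pr_t(\tau<\infty)\le\eta$. $\square$

### Wide States Are Rare

*Proof of Lemma 4.* Define the *mass* $M_t=(W_t-2J-35\alpha)_+$, so that $W_t\le M_t+37\alpha$. Let $\gamma'=1-1/(2H)$. We show that the total mass carried by explorers tends to grow, except when they collect bonuses or widths shrink. Both exceptions have bounded budgets.

*Budgets.* Let $\kappa_{t,k}=b(N)-\eta+e_{t,k}+u_{t,k}$, where $N$ is the counter of the executed pair just before its increment. Put $\kappa_t=\sum_k\kappa_{t,k}$. Each value of $N$ occurs at most once per pair, and $\sum_{N\ge0}(b(N)-\eta)\le2\iota\lambda$. By Lemmas 1 and 2,
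$$\sum_{t:\,t+1<\tau}\kappa_t\le\Xi:=C\iota^2(SA\lambda+KS\alpha).\tag{13}$$
Let $\rho_t=\max_s\big(1-W_{t+1}(s)/W_t(s)\big)\in[0,1]$. Then
$$\sum_t\rho_t\le\sum_s\sum_t\ln\frac{W_t(s)}{W_{t+1}(s)}\le S\ell.\tag{14}$$

*One explorer.* Suppose that $t+1<\tau$ and agent $k$ explores at $(s,a)$. Put $\kappa'=\kappa_{t,k}+W_t(s)-W_{t+1}(s)$. The decrease in width is the fall of $\overline V(s)$ plus the rise of $\underline V(s)$. By the definition of the lag,
$$-g\le\underline V_{t+1}(s)-\underline V_t(s)+\theta v+5\eta(1+x)+u_{t,k}.$$
Bound $w$ using this and (10), bound $G_0$ using (11), and bound $d$ using (9). The result is
$$G\le(1+6\eta)x+2\theta v+24\eta+24\kappa'.$$

Also $\Delta\le\underline D_t(s)+g\le w+g\le2x+1+8\kappa'$, by (9), (10) and $\theta v\le\alpha$. Substituting this into (6) gives
$$G-2J(s)\le\gamma P(W_t-2J)+9\eta x+26\eta+25\kappa'.$$
Subtract $35\alpha$ from both sides. Since $x\le\gamma PM_t+1$ and $(1+9\eta)\gamma\le\gamma'$, we get $G-2J(s)-35\alpha\le\gamma'PM_t+25\kappa'$. As $G\ge w$,
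$$Z:=M_t(s)\frac Gw\le\big(G-2J(s)-35\alpha\big)_+\le\gamma'PM_t+25\kappa'.\tag{15}$$

*All explorers.* Fix $t<\tau$. For agent $k$, define $Z=M_t(s)G/w$ from its proposal. Let $\sigma=\min\{1,Z/(\gamma'PM_t)\}$, with $\sigma=1$ if $PM_t=0$. With $s'=s_{t+1,k}$, set
$$Y_k=\chi_{t+1,k}\big[(Z-\gamma'PM_t)_++\sigma\gamma'M_t(s')\big],\qquad Y_k'=\chi_{t+1,k}Z.$$
Both variables lie in $[0,44H]$.

Reveal the agents' coins and outcomes one agent at a time. Given everything before agent $k$, both variables have mean $pZ$. This equals $M_t(s)$ if $\chi_{t,k}=1$, and $\eta M_t(s)/W_t(s)$ otherwise. In either case the mean is $\mathcal F_t$-measurable. Let $\mu_t$ be the sum of these means, and put $Y=\sum_kY_k$ and $Y'=\sum_kY'_k$. Orthogonality of martingale differences gives
$$E_tY=E_tY'=\mu_t,\qquad E_t(Y-\mu_t)^2\le44H\mu_t,\qquad E_t(Y'-\mu_t)^2\le44H\mu_t.\tag{16}$$

Let $X_t=\sum_k\chi_{t,k}M_t(s_{t,k})$, and note that $X_t\le\mu_t\le4HK$. For an exploring agent, the definition of $\rho_t$ gives
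$$W_t(s)-W_{t+1}(s)\le\rho_t(Y'_k+37\alpha),\qquad \sigma\gamma'M_t(s')\le\gamma'M_{t+1}(s')+\rho_t(Y_k+37\alpha).$$
Together with (15), this shows that on $\{t+1<\tau\}$
$$Y\le\gamma'X_{t+1}+25\kappa_t+C\rho_t(Y+Y'+K\alpha).\tag{17}$$

*A logarithmic potential.* Define
$$X_*=K\alpha+\lambda,\qquad \nu_t=X_*+\mu_t,\qquad \Phi_t=\ln(X_*+\gamma'X_t).$$
Both $\Phi_t$ and $\ln\nu_t$ lie in $[\ln X_*,\ \ln X_*+\ell]$. Put
$$y=\frac{X_*+\gamma'X_{t+1}}{\nu_t}\ge e^{-\ell},\qquad \zeta=\frac{Y-\mu_t}{\nu_t},\qquad\zeta'=\frac{Y'-\mu_t}{\nu_t},$$
$$\psi_t=\mathbf 1\{t+1<\tau\}\,\frac{\kappa_t}{X_*}+\rho_t+\mathbf 1\{\tau=t+1\}.$$

Divide (17) by $\nu_t$, and use $\rho_t|\zeta|\le\rho_t+\zeta^2$ and the same bound for $\zeta'$. For $z=C(\psi_t+\zeta^2+\zeta'^2)$ we find that either $y-1\ge\zeta-z$ or $z\ge1$. The second alternative covers the case $\tau=t+1$. We claim that in both cases
$$\ln y\ge\zeta-8\ell\zeta^2-9\ell z.\tag{18}$$

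If $z\ge1$, the right side is at most $-\ell$, so (18) holds. Otherwise let $\beta=\zeta-z\le y-1$. If $\beta\ge-1/2$, then $\ln y\ge\beta-\beta^2$. If $\beta<-1/2$, then $\beta-4\ell\beta^2\le-\ell\le\ln y$. So $\ln y\ge\beta-4\ell\beta^2$ in either case, and (18) follows from $\beta^2\le2\zeta^2+2z$.

By (16) and $\nu_t\ge\lambda$, both $E_t\zeta^2$ and $E_t\zeta'^2$ are at most $\alpha\mu_t/(H\nu_t)$. Since $\ell\alpha$ is small, taking expectations in (18) gives
$$E_t\Phi_{t+1}\ge\ln\nu_t-\frac{\mu_t}{4H\nu_t}-C\ell\,E_t\psi_t.$$
Let $\Gamma_t=(\mu_t-\gamma'X_t)/\nu_t$. Concavity of the logarithm gives $\ln\nu_t-\Phi_t\ge\Gamma_t$, and $X_t\le\mu_t$ gives $\Gamma_t\ge\mu_t/(2H\nu_t)$. Therefore
$$\tfrac12\Gamma_t\le E_t\big[\Phi_{t+1}-\Phi_t+C\ell\psi_t\big].\tag{19}$$

*Counting.* Every agent contributes a nonnegative amount to $\mu_t-\gamma'X_t$. An agent with $W_t\ge74\alpha$ has $M_t\ge W_t/2\ge\alpha$, so it contributes at least $\eta/2$, whatever its flag. If $\mu_t\le X_*$, it follows that $\Gamma_t\ge\eta\omega_t/(4X_*)$. If $\mu_t>X_*$, then $\Gamma_t\ge1/(4H)\ge\eta K/(4X_*)$, so the same bound holds.

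Sum (19) over $t_0\le t<\min\{\tau,T\}$, apply (13) and (14), and let $T\to\infty$. This gives
$$E_{t_0}\sum_{t_0\le t<\tau}\omega_t\le\frac{C\ell}\eta\big(\Xi+S\ell X_*\big)\le\frac{C\iota^3(SA\lambda+KS\alpha)}\eta.\qquad\square$$
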